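\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\bk{\mathbf{k}}
\def\bK{\mathbf{K}}
\def\one{\mathbf{1}}

\begin{document}
\title{Conditional Reflected Backward Stochastic Differential Equations with Two Barriers and Two Subfiltrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study doubly conditional reflected backward stochastic differential equations (BSDEs) whose lower and upper constraints refer to two different subfiltrations. For a Lipschitz driver, square integrable data and an arbitrary pair of subfiltrations, we prove existence and uniqueness. The obstacles are assumed to be separated by an It\^o process whose distances to them are bounded away from zero and obey a conditional growth bound. The two reflecting processes are integrable but may have no higher moment. For obstacles at a constant distance from an It\^o process, we find their sharp integrability exponent. In contrast to the case of one subfiltration, the Mokobodski condition does not guarantee integrable reflecting processes, and the solution need not be the value of the associated Dynkin game. Finally, with $n_+$ lower and $n_-$ upper constraints under the same assumptions, the first component of the solution is unique for all data and subfiltrations if and only if $n_+n_-\le 1$.
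\end{abstract}

\textbf{MSC-classification}: 60H10

\section{Introduction}

A reflected BSDE, in the sense of El Karoui et al. \cite{EKPPQ}, is an equation
\begin{equation*}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdB_s+K_T-K_t
\end{equation*}
in which a nondecreasing process $K$ keeps $Y$ above an obstacle with the least effort. Cvitani\'c and Karatzas \cite{CK} added a second obstacle and identified $Y$ with the value of a Dynkin game. The usual hypothesis there is the Mokobodski condition: a difference of nonnegative square integrable supermartingales lies between the obstacles. In the mean reflected equations of Briand, Elie and Hu \cite{BEH}, only the law of $Y_t$ is constrained and $K$ is deterministic. Two constraints of this kind are treated in \cite{FS,L0}.

Hu, Huang and Li \cite{HHL} connected these theories by constraining $\E[Y_t|\G_t]$, where the subfiltration $\mathbb{G}$ describes partial information. Li \cite{L2} solved the problem with two barriers $L,U$. He assumed the Mokobodski condition, $\inf(U-L)>0$ and left-quasi-continuity of $\mathbb{G}$, and obtained square integrable reflecting processes. See also \cite{L1} for penalization, and \cite{L3} for drivers and obstacles depending on $\E[Y_t|\G_t]$. Each of these papers involves a single subfiltration.

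Once there are two barriers, they may be enforced by two parties who do not share their information. This leads to the equation
\begin{equation}\label{two}
\begin{cases}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdB_s+K_T-K_t,\\
\E[Y_t-L_t|\G^+_t]\ge0,\quad \E[U_t-Y_t|\G^-_t]\ge 0,\\
K=K^+-K^-,\quad K^\pm \textrm{ is nondecreasing and $\mathbb{G}^\pm$-adapted},\\
\int_0^T\E[Y_t-L_t|\G^+_t]dK^+_t=\int_0^T\E[U_t-Y_t|\G^-_t]dK^-_t=0.
\end{cases}
\end{equation}
For instance, the parties may observe different signals or have different delays. One may also impose a pathwise floor $Y_t\ge L_t$ while the other imposes a cap on $\E[Y_t]$. We ask whether \eqref{two} is well posed, and what happens with more than two parties. We have not found either question in the literature.

Our standing assumption (H2) is that an It\^o process lies between the obstacles, at distances which are bounded away from zero and satisfy a conditional growth bound. For a Lipschitz driver and square integrable data, we obtain the following results.
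\begin{itemize}
\item For every pair $\mathbb{G}^+,\mathbb{G}^-$, equation \eqref{two} has a unique solution with $\sup_t\E[|Y_t|^2]<\infty$, square integrable $Z$ and continuous, integrable $K^\pm$ (Theorem \ref{main}).
\item If the obstacles are at a constant distance from an It\^o process, then a driver and a drift in $L^r$, $2\le r\le\infty$, give $K^\pm_T\in L^p$ with $1/p=1/2+1/r$. This exponent is sharp. In particular, for square integrable data no moment beyond the first can be expected (Theorem \ref{integ} and Proposition \ref{sharp}).
\item With $n_+$ lower and $n_-$ upper constraints, $Y$ is always unique if and only if $n_+n_-\le1$. Three subfiltrations can produce a continuum of solutions with constant obstacles, zero driver and bounded terminal value (Theorem \ref{three}).
\end{itemize}
Assumption (H2) asks more of the obstacles than \cite{L2} does, so our theorem does not contain the one proved there. Some strengthening is unavoidable: under the hypotheses of \cite{L2}, and with two Brownian subfiltrations, \eqref{two} may have no solution with integrable $K^\pm$ (Proposition \ref{moko}).

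The proofs in \cite{L2} project the equation on $\mathbb{G}$, where it becomes a Skorokhod problem and a Dynkin game. Here neither subfiltration need carry both constraints. It\^o's formula for $|Y|^2$ cannot be used directly either, because $\int|Y|dK^\pm$ need not be integrable. We replace it by two approximations whose errors have opposite signs. Discretizing time and using the constraints gives one half of the energy identity. Truncating $K^+$ and $K^-$ at a common level and using the Skorokhod conditions gives the other half. The truncation has the right sign for two subfiltrations, but not for three.

Several ingredients have earlier sources. Our time discretization is a version of Moreau's catching-up algorithm \cite{Moreau}. Obtaining one energy inequality from incremental minimization and the other from Riemann sums is a standard device for rate-independent systems \cite{MR}. The contrast between two and three has a static precedent in Simons' observation \cite{Simons} that the expectation of a sum of two random variables, when it exists, is determined by the marginal laws, whereas that of a sum of three is not.

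Section 2 treats the constraints at a fixed time. Existence and uniqueness are proved in Section 3. Section 4 contains the integrability results and the comparison with the case of one subfiltration. Section 5 deals with three or more subfiltrations.

\section{Conditional constraints in a general framework}

Fix sub-$\sigma$-fields $\G^1,\dots,\G^n$ of a probability space, signs $e_1,\dots,e_n\in\{1,-1\}$, and random variables $w^1,\dots,w^n\in L^2$ with $w^j\ge\varepsilon>0$. Let $n_+$ and $n_-$ be the numbers of positive and negative signs. The condition $n_+n_-\le1$ means that all signs agree, or that $n=2$ and the signs are opposite.

\begin{definition}
A push is a vector $\bk=(k^1,\dots,k^n)$ of nonnegative random variables such that $k^j$ is $\G^j$-measurable and
\[
k:=\sum_j e_jk^j\in L^2,\qquad c(\bk):=\sum_j\E[w^jk^j]<\infty .
\]
For $\eta\in L^2$, put $a^j(\eta)=\E[e_j\eta+w^j|\G^j]$. We call $\eta$ feasible if $a^j(\eta)\ge0$ for every $j$. We call it strongly feasible if $\E[\eta k]+c(\bk)\ge0$ for every push $\bk$.
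\end{definition}

Pushes form a convex cone. Their components are integrable, but only the signed sum $k$ is required to be square integrable. If $\bk$ or $\eta$ is bounded, then
\begin{equation}\label{pair}
\E[\eta k]+c(\bk)=\sum_j\E[a^j(\eta)k^j].
\end{equation}
For $R>0$, write $k^{(R)}=\sum_je_j(k^j\wedge R)$. Since $x\mapsto x\wedge R$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{trunc}
|k^{(R)}|\le|k|\qquad\textrm{if } n_+n_-\le1.
\end{equation}

\begin{lemma}\label{feas}
(i) The strongly feasible variables form a convex and weakly closed subset of $L^2$. If $\eta$ is strongly feasible, then it is feasible, and for every push $\bk$,
\begin{equation}\label{slack}
\sum_j\E[a^j(\eta)k^j]\le\E[\eta k]+c(\bk).
\end{equation}
(ii) A feasible $\eta$ is strongly feasible in each of the following cases: $n_+n_-\le1$; $\eta$ is bounded; $e_j\eta+w^j\ge0$ a.s. for every $j$.
\end{lemma}

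\begin{proof}
(i) The set is an intersection of closed half-spaces. Feasibility follows from \eqref{pair} for bounded pushes. Every push is the sum of the two pushes $(k^j\wedge R)_j$ and $((k^j-R)^+)_j$. Use \eqref{pair} for the first and strong feasibility for the second. Letting $R\to\infty$ gives \eqref{slack}.

(ii) In the first case, apply \eqref{pair} to $(k^j\wedge R)_j$ and let $R\to\infty$, using \eqref{trunc}. The second case follows from \eqref{pair}. In the third, $\eta k+\sum_jw^jk^j\ge0$ a.s.
\end{proof}

We shall use the following compactness result \cite[Lemma A1.1]{DS}. If $(\zeta_m)$ is a sequence of nonnegative random variables bounded in $L^1$, then some forward convex combinations $\zeta'_m\in\mathrm{conv}(\zeta_m,\zeta_{m+1},\dots)$ converge a.s. to an integrable limit. By a diagonal argument, the same weights can serve countably many such sequences.

\begin{lemma}\label{step}
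For every $\zeta\in L^2$ there is a push $\bk$ such that $\eta=\zeta+k$ is strongly feasible, $a^j(\eta)k^j=0$ for every $j$, and
\[
\E[\eta^2]+2c(\bk)\le\E[\zeta^2].
\]
\end{lemma}

\begin{proof}
Minimize the convex functional $J(\bk)=\frac12\E[|\zeta+k|^2]+c(\bk)$ over all pushes. Since $w^j\ge\varepsilon$, a minimizing sequence is bounded in $L^1$. After taking forward convex combinations, it converges a.s. By Fatou's lemma, the limit $\bk$ is a push and a minimizer.

For every push $\mathbf{h}$, the right derivative of $\theta\mapsto J(\bk+\theta\mathbf{h})$ at $0$ is nonnegative. This says that $\eta$ is strongly feasible. The derivative of $\theta\mapsto J(\theta\bk)$ at $1$ vanishes, so $\E[\eta k]+c(\bk)=0$. Hence $a^j(\eta)k^j=0$ by \eqref{slack}, and $\E[\zeta^2]=\E[\eta^2]+2c(\bk)+\E[k^2]$.
\end{proof}

The last lemma is a pathwise counterpart of \eqref{trunc}.

\begin{lemma}\label{path}
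Suppose that $n_+n_-\le1$. Let $x^1,\dots,x^n$ be continuous nondecreasing functions on $[s,T]$ vanishing at $s$. Put $x=\sum_je_jx^j$ and $x^{(R)}=\sum_je_j(x^j\wedge R)$. Then
\[
\int_s^Tx_t\,dx^{(R)}_t\le\tfrac12x_T^2.
\]
\end{lemma}

\begin{proof}
If all signs agree, we may take them positive. Then $x\ge0$ and $dx^{(R)}\le dx$, which gives the claim. Otherwise we may assume $x=x^1-x^2$. Since $(x^j-R)^+d(x^j\wedge R)=0$,
\[
(x-x^{(R)})\,dx^{(R)}=-(x^1-R)^+d(x^2\wedge R)-(x^2-R)^+d(x^1\wedge R)\le0 .
\]
The integral is therefore at most $\frac12(x^{(R)}_T)^2$, and \eqref{trunc} applies.
\end{proof}

\section{Conditional reflected BSDEs with two subfiltrations}

Let $T>0$, and let $\mathbb{F}=\{\F_t\}_{t\in[0,T]}$ be the augmented filtration of a $d$-dimensional Brownian motion $B$. A subfiltration is a complete, right-continuous filtration $\mathbb{G}$ with $\G_t\subset\F_t$. No left-continuity is assumed.

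If $X$ is c\`adl\`ag and $\sup_t|X_t|$ is integrable, $\E[X_t|\G_t]$ stands for the optional projection of $X$. This projection is c\`adl\`ag. It satisfies $\E\int X_tdA_t=\E\int\E[X_t|\G_t]dA_t$ for every nondecreasing, right-continuous, $\mathbb{G}$-adapted $A$, provided that $A$ is bounded or $X\ge0$ (see \cite[Chapter VI]{DM}). We write $\|\cdot\|_p$ for the norm of $L^p(\P)$ and use the following spaces.
\begin{itemize}
\item $\mathcal{S}^2$: continuous $\mathbb{F}$-adapted $Y$ with $\E[\sup_t|Y_t|^2]<\infty$.
\item $\mathcal{D}^2$: continuous $\mathbb{F}$-adapted $Y$ with $\sup_t\E[|Y_t|^2]<\infty$.
\item $\mathcal{H}^2$: progressively measurable $Z$, with values in $\mathbb{R}$ or $\mathbb{R}^d$, with $\E\int_0^T|Z_t|^2dt<\infty$.
\item $\mathcal{A}^p_{\mathbb{G}}$: continuous nondecreasing $\mathbb{G}$-adapted $K$ with $K_0=0$ and $K_T\in L^p$.
\end{itemize}

In view of Section 5, we allow $n$ subfiltrations $\mathbb{G}^j$ and $n$ obstacles $S^j$. The obstacle $S^j$ is a lower one if $e_j=1$ and an upper one if $e_j=-1$. A solution is a triple $(Y,Z,\bK)$, with $Y\in\mathcal{D}^2$, $Z\in\mathcal{H}^2$ and $\bK=(K^1,\dots,K^n)$, such that for all $t$ and $j$,
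\begin{equation}\label{gen}
\begin{cases}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)ds-\int_t^T Z_sdB_s+K_T-K_t,\\
e_j\E[Y_t-S^j_t|\G^j_t]\ge0,\\
K=\sum_je_jK^j,\quad K^j\in\mathcal{A}^1_{\mathbb{G}^j},\\
\int_0^T\E[Y_t-S^j_t|\G^j_t]dK^j_t=0.
\end{cases}
\end{equation}
Equation \eqref{two} is the case $n_+=n_-=1$, in which we write the indices as $+$ and $-$. Our assumptions are as follows.

\begin{itemize}
\item[(H1)] The process $f(\cdot,y,z)$ is progressively measurable for each $(y,z)$, and $f(\cdot,0,0)\in\mathcal{H}^2$. For some $\lambda>0$, we have $|f(t,y,z)-f(t,y',z')|\le\lambda(|y-y'|+|z-z'|)$.
\item[(H2)] Each $S^j$ is in $\mathcal{S}^2$. There are constants $\varepsilon>0$ and $\kappa\ge1$, and a process $I_t=I_0+\int_0^tb_sds+\int_0^t\sigma_sdB_s$ with $b,\sigma\in\mathcal{H}^2$, such that the distances $w^j=e_j(I-S^j)$ satisfy
\[
w^j_s\ge\varepsilon,\qquad \E[w^j_t|\F_s]\le\kappa w^j_s,\qquad 0\le s\le t\le T.
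\]
\item[(H3)] $\xi\in L^2(\F_T)$ and $e_j\E[\xi-S^j_T|\G^j_T]\ge0$ for every $j$.
\end{itemize}
Under (H1), the first line of \eqref{gen} makes $\sup_t|Y_t|$ integrable, so the projections in \eqref{gen} are well defined.

\begin{remark}
For \eqref{two}, the distances are $I-L$ and $U-I$. The growth bound in (H2) is automatic if they are bounded above and away from zero. Assumption (H2) also holds if $L_t=\ell(t,B_t)$ and $U_t=u(t,B_t)$, with $\ell,u$ uniformly continuous and $\inf(u-\ell)>0$. Indeed, take $I_t=h(t,B_t)$, where $h$ is a sufficiently close mollification of $(\ell+u)/2$. Then $h$ has bounded derivatives, $w^\pm\ge\varepsilon$ for some $\varepsilon>0$, and $\E[w^\pm_t|\F_s]\le w^\pm_s+C$.
\end{remark}

Replace $(Y,Z,\xi,S^j)$ by $(Y-I,Z-\sigma,\xi-I_T,S^j-I)$, and $f$ by $f(t,y+I_t,z+\sigma_t)+b_t$. This preserves the problem and the assumptions. \emph{In the definitions and proofs below we therefore take $I=0$.} The constraints then read
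\[
a^j_t:=\E[e_jY_t+w^j_t|\G^j_t]\ge0 .
\]
The notions of Section 2 ``at time $t$'' refer to $(\G^j_t,w^j_t)_{j}$, and the corresponding cost is denoted by $c_t$.

\begin{definition}
Let $\xi\in L^2(\F_T)$ and $g\in\mathcal{H}^2$. A triple $(Y,Z,\bK)$ is admissible for $(\xi,g)$ if the following conditions hold.
\begin{itemize}
\item[(1)] Each $K^j$ is c\`adl\`ag, nondecreasing and $\mathbb{G}^j$-adapted, with $K^j_0=0$. Moreover $\Lambda_0<\infty$, where $\Lambda_s:=\sum_j\E\int_{(s,T]}w^j_tdK^j_t$.
\item[(2)] $Y$ is adapted, $\sup_t\E[|Y_t|^2]<\infty$, $Z\in\mathcal{H}^2$, and with $K=\sum_je_jK^j$,
\begin{equation}\label{lin}
Y_t=\xi+\int_t^Tg_sds-\int_t^TZ_sdB_s+K_T-K_t,\qquad t\in[0,T].
\end{equation}
\item[(3)] For every $t$, $Y_t$ is strongly feasible at time $t$.
\end{itemize}
The energy defect of such a triple is
\[
\mathcal{E}_s=\E[|Y_s|^2]+\E\int_s^T|Z_t|^2dt+2\Lambda_s-\E[\xi^2]-2\E\int_s^TY_tg_tdt .
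\]
A solution to \eqref{gen} is conservative if it is admissible for $(\xi,f(\cdot,Y,Z))$ and $\mathcal{E}_s=0$ for all $s$.
\end{definition}

The identity $\mathcal{E}_s=0$ is what a formal use of It\^o's formula would give. We prove its two halves separately. For $s\in[0,T)$ and $m\ge1$, put $t_i=s+i(T-s)/m$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. For $t\in(t_{i-1},t_i]$, put $\pi_m(t)=t_i$.

\begin{lemma}\label{lower}
Assume (H2), and let $(Y,Z,\bK)$ be admissible. Then $\Delta_i\bK$ is a push at time $t_i$, and $\mathcal{E}_s\ge0$. If $\mathcal{E}_s=0$, then, as $m\to\infty$,
\begin{equation}\label{PQ}
P_m:=\sum_{i=1}^m\Big(\E[Y_{t_i}\Delta_iK]+c_{t_i}(\Delta_i\bK)\Big)\to0,\qquad \sum_{i=1}^m\E[|\Delta_iK|^2]\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $G_i=\int_{t_{i-1}}^{t_i}g_tdt$. By \eqref{lin}, $\Delta_iK\in L^2$ and
\[
Y_{t_{i-1}}+\int_{t_{i-1}}^{t_i}Z_tdB_t=Y_{t_i}+G_i+\Delta_iK .
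\]
We square this identity, take expectations and sum over $i$. The processes $Y_{\pi_m(\cdot)}$ are bounded in $L^2(dt\otimes\P)$ and converge to $Y$ pointwise, hence weakly. Thus $\sum_i\E[Y_{t_i}G_i]\to\E\int_s^TY_tg_tdt$, and we obtain
\begin{equation}\label{ito}
\E\Big[|Y_s|^2+\int_s^T|Z_t|^2dt-\xi^2-2\int_s^TY_tg_tdt\Big]
=\lim_{m\to\infty}\sum_i\E\big[2Y_{t_i}\Delta_iK+|\Delta_iK+G_i|^2\big].
\end{equation}

Next we compute the limit of the costs. On $(t_{i-1},t_i]$, let $w^{m,j}_t$ be the continuous version of $\E[w^j_{t_i}|\F_t]$. Since $K^j$ is $\mathbb{F}$-adapted,
\[
\sum_ic_{t_i}(\Delta_i\bK)=\sum_j\E\int_{(s,T]}w^{m,j}_tdK^j_t .
\]
By (H2), $w^{m,j}\le\kappa w^j$. So this sum is finite, and $\Delta_i\bK$ is a push at time $t_i$. Moreover, $|w^{m,j}_t-w^j_t|\le\E[\omega_m|\F_t]$, where $\omega_m=\sup_{|u-v|\le T/m}|w^j_u-w^j_v|$ decreases to $0$ in $L^2$. By Doob's inequality, $\sup_t\E[\omega_m|\F_t]$ decreases to $0$ a.s. Dominated convergence now gives $\sum_ic_{t_i}(\Delta_i\bK)\to\Lambda_s$.

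Together with \eqref{ito}, this yields
\[
\mathcal{E}_s=\lim_{m\to\infty}\Big(2P_m+\sum_i\E[|\Delta_iK+G_i|^2]\Big).
\]
Strong feasibility gives $P_m\ge0$, and $\sum_i\E[G_i^2]\le\frac Tm\E\int_0^Tg_t^2dt\to0$. The remaining assertions follow.
\end{proof}

\begin{proposition}\label{upper}
Assume (H1)--(H3) and $n_+n_-\le1$. Then every solution to \eqref{gen} is conservative.
\end{proposition}

\begin{proof}
Put $g=f(\cdot,Y,Z)\in\mathcal{H}^2$. By Lemma \ref{feas}(ii), each $Y_t$ is strongly feasible at time $t$. Fix $s$, let $x^j_t=K^j_t-K^j_s$ for $t\ge s$, and define $x$ and $x^{(R)}$ as in Lemma \ref{path}. Set
\[
X_t=Y_t+x_t=Y_s-\int_s^tg_udu+\int_s^tZ_udB_u .
\]
Then $\sup_t|X_t|\in L^2$, and so $\sup_t\E[x_t^2]<\infty$.

The process $x^j\wedge R$ is bounded and $\mathbb{G}^j$-adapted, and $d(x^j\wedge R)\le dK^j$. The Skorokhod condition therefore gives
\[
\E\int_s^T(e_jY_t+w^j_t)\,d(x^j_t\wedge R)=\E\int_s^Ta^j_t\,d(x^j_t\wedge R)=0 .
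\]
Sum over $j$, apply Lemma \ref{path}, and integrate $\int Xdx^{(R)}$ by parts. Since $x^{(R)}$ is bounded, the stochastic integral has mean zero, and
\[
\sum_j\E\int_s^Tw^j_t\,d(x^j_t\wedge R)=\E\int_s^T(x_t-X_t)\,dx^{(R)}_t
\le\E\Big[\tfrac12x_T^2-X_Tx^{(R)}_T-\int_s^Tx^{(R)}_tg_tdt\Big].
\]
Let $R\to\infty$. We use monotone convergence on the left, and dominated convergence with \eqref{trunc} on the right. As $X_T-x_T=\xi$, we get
\[
2\Lambda_s\le\E\Big[\xi^2-X_T^2-2\int_s^Tx_tg_tdt\Big]<\infty .
\]
In particular, the solution is admissible. By It\^o's formula,
\[
\E[X_T^2]=\E[|Y_s|^2]+\E\int_s^T|Z_t|^2dt-2\E\int_s^TX_tg_tdt .
\]
Substituting this in the last inequality gives $\mathcal{E}_s\le0$. Lemma \ref{lower} gives $\mathcal{E}_s\ge0$.
\end{proof}

We can now derive the a priori estimates.

\begin{proposition}\label{apriori}
Let $(Y,Z,\bK)$ and $(Y',Z',\bK')$ be conservative solutions with parameters $(\xi,f)$ and $(\xi',f')$, and with the same obstacles and subfiltrations. Assume (H1)--(H3) for both. Write $\hat Y=Y-Y'$, and similarly $\hat Z,\hat K,\hat\xi$. Put $\hat g=f(\cdot,Y,Z)-f'(\cdot,Y',Z')$. Then, for every $s$,
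\begin{equation}\label{mono}
\E[|\hat Y_s|^2]+\E\int_s^T|\hat Z_t|^2dt\le\E[\hat\xi^2]+2\E\int_s^T\hat Y_t\hat g_tdt .
\end{equation}
Consequently, for a constant $C$ depending only on $\lambda$ and $T$,
\[
\sup_t\E[|\hat Y_t|^2+|\hat K_t|^2]+\E\int_0^T|\hat Z_t|^2dt\le C\,\E\Big[\hat\xi^2+\int_0^T|(f-f')(t,Y'_t,Z'_t)|^2dt\Big].
\]
\end{proposition}

\begin{proof}
Since $Y'_{t_i}$ is strongly feasible, $-\E[Y'_{t_i}\Delta_iK]\le c_{t_i}(\Delta_i\bK)$. Hence $\sum_i\E[\hat Y_{t_i}\Delta_iK]\le P_m$, which tends to $0$. Exchanging the two solutions and adding gives
\[
\limsup_{m\to\infty}\sum_i\E[\hat Y_{t_i}\Delta_i\hat K]\le0 .
\]
By \eqref{PQ}, we also have $\sum_i\E[|\Delta_i\hat K|^2]\to0$. The proof of \eqref{ito} used only right-continuity and condition (2), so \eqref{ito} applies to the difference of the solutions. This proves \eqref{mono}.

The bounds for $\hat Y$ and $\hat Z$ follow from (H1), Young's inequality and Gronwall's lemma. For $\hat K$, use $\hat K_t=\hat Y_0-\hat Y_t-\int_0^t\hat g_sds+\int_0^t\hat Z_sdB_s$.
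\end{proof}

\begin{theorem}\label{uniq}
Assume (H1)--(H3) and $n_+n_-\le1$. Then any two solutions to \eqref{gen} have the same $(Y,Z,K)$. For equation \eqref{two}, they also have the same $K^+$ and $K^-$.
\end{theorem}

\begin{proof}
The first assertion follows from Propositions \ref{upper} and \ref{apriori}. For \eqref{two}, let $(\tilde K^+,\tilde K^-)$ be the reflecting processes of a second solution. The process $D=K^+-\tilde K^+=K^--\tilde K^-$ is adapted to both subfiltrations. So is $V$, the total variation process of $D$ truncated at $1$. Since $dV\le dK^\pm+d\tilde K^\pm$, the Skorokhod conditions give
\[
\E\int_0^T(Y_t-L_t)dV_t=0=\E\int_0^T(U_t-Y_t)dV_t .
\]
Adding these and using $U-L\ge2\varepsilon$, we find $V=0$.
\end{proof}

We turn to existence, first for a driver which is independent of $(y,z)$. Here $n_+$ and $n_-$ are arbitrary.

\begin{proposition}\label{exist}
Assume (H2). Let $g\in\mathcal{H}^2$, and let $\xi\in L^2(\F_T)$ be such that $\xi-I_T$ is strongly feasible at time $T$. Then \eqref{gen} with $f=g$ has a conservative solution.
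\end{proposition}

\begin{proof}
\textbf{Step 1: a discrete scheme.} Fix $m$ and put $q_i=iT2^{-m}$. Starting from $Y^m_T=\xi$, we proceed backwards. Given $Y^m_{q_{i+1}}$, solve
\[
y_t=Y^m_{q_{i+1}}+\int_t^{q_{i+1}}g_sds-\int_t^{q_{i+1}}z_sdB_s,\qquad t\in[q_i,q_{i+1}],
\]
and set $(Y^m,Z^m)=(y,z)$ on $(q_i,q_{i+1}]$. Let $\bk_i$ be the push at time $q_i$ given by Lemma \ref{step} for $\zeta=y_{q_i}$, and set $Y^m_{q_i}=y_{q_i}+k_i$. Finally, put $K^{m,j}_t=\sum_{q_i<t}k^j_i$, so that $dK^{m,j}=\sum_ik^j_i\delta_{q_i}$.

This triple satisfies \eqref{lin}, and $Y^m$ is strongly feasible at the grid points. It\^o's formula between the grid points and Lemma \ref{step} at the grid points give, for every $s$,
\begin{equation}\label{disc}
\E[|Y^m_s|^2]+\E\int_s^T|Z^m_t|^2dt+2\sum_j\E\int_{[s,T]}w^j_tdK^{m,j}_t\le\E[\xi^2]+2\E\int_s^TY^m_tg_tdt .
\end{equation}
By Gronwall's lemma and $w^j\ge\varepsilon$, the quantities $\sup_s\E[|Y^m_s|^2]$, $\E\int_0^T|Z^m_t|^2dt$ and $\E[K^{m,j}_T]$ are bounded in $m$.

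\textbf{Step 2: the limit.} Let $\mathbb{D}$ be the union of the grids. Forward convex combinations preserve \eqref{lin}, \eqref{disc} and the above bounds. For $q\in\mathbb{D}$ and large $m$, they also preserve the strong feasibility of $Y^m_q$. We apply Mazur's lemma and the compactness result of Section 2, and then pass to a subsequence. We may thus assume that:
\begin{itemize}
\item $(Y^m,Z^m)$ converges in $\mathcal{H}^2\times\mathcal{H}^2$, with $Z^m\to Z$, and the constants $Y^m_0$ converge;
\item $Y^m+K^m=Y^m_0-\int_0^\cdot g_sds+\int_0^\cdot Z^m_sdB_s$ converges a.s. uniformly to some $X\in\mathcal{S}^2$;
\item $K^{m,j}_q$ converges a.s. to an integrable $\tilde K^j_q$, for all $q\in\mathbb{D}$ and all $j$.
\end{itemize}
Put $\bar K^j_t=\inf\{\tilde K^j_q:q\in\mathbb{D},\,q>t\}$ for $t<T$, and $\bar K^j_T=\tilde K^j_T$. This process is c\`adl\`ag, nondecreasing and $\mathbb{G}^j$-adapted. Define
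\[
Y=X-\sum_je_j\bar K^j,\qquad K^j=\bar K^j-\bar K^j_0 .
\]
Then $Y_T=\xi$ and \eqref{lin} holds.

Almost surely, $K^{m,j}_t\to\bar K^j_t$ at $t=T$ and at every continuity point of $\bar K^j$ in $(0,T)$. It follows that $Y$ is the $\mathcal{H}^2$-limit of $Y^m$. It also follows that, a.s., the measures $dK^{m,j}$ converge weakly on $[0,T]$ to $\bar K^j_0\delta_0+dK^j$.

\textbf{Step 3: admissibility and energy.} For $q\in\mathbb{D}$, let $\tilde Y_q$ be the a.s. limit of $Y^m_q$. For $t<T$, $Y_t$ is the a.s. limit of $\tilde Y_q$ as $q$ decreases strictly to $t$. All these variables are bounded in $L^2$, so both limits also hold weakly in $L^2$. By Lemma \ref{feas}(i), $\tilde Y_q$ is strongly feasible at time $q$.

Let $\bk$ be a push at time $t$. By (H2), it is a push at every time $q>t$. By dominated convergence,
\[
c_q(\bk)=\sum_j\E\big[\E[w^j_q|\F_t]k^j\big]\to c_t(\bk)\qquad\textrm{as } q\downarrow t.
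\]
Passing to the limit in $\E[\tilde Y_qk]+c_q(\bk)\ge0$ shows that $Y_t$ is strongly feasible at time $t$. For $t=T$, this holds by assumption.

Now take $s=q\in\mathbb{D}$ in \eqref{disc}. Since $(q,T]$ is open in $[0,T]$, weak convergence of the measures and Fatou's lemma give
\[
\E[|\tilde Y_q|^2]+\E\int_q^T|Z_t|^2dt+2\Lambda_q\le\E[\xi^2]+2\E\int_q^TY_tg_tdt .
\]
Let $q$ decrease strictly to an arbitrary $s\in[0,T)$. We obtain $\Lambda_s<\infty$ and $\mathcal{E}_s\le0$. The triple is therefore admissible, and $\mathcal{E}_s=0$ by Lemma \ref{lower}.

\textbf{Step 4: continuity and the Skorokhod conditions.} We use \eqref{PQ} with $s=0$. On every path, $\sup_t|K_t-K_{t-}|^2\le\liminf_m\sum_i|\Delta_iK|^2$. By Fatou's lemma, $K$ is continuous, and hence so is $Y$.

Each $a^j$ is c\`adl\`ag, and it is nonnegative by Lemma \ref{feas}(i). Fatou's lemma and \eqref{slack} give
\[
\sum_j\E\int_{(0,T]}a^j_tdK^j_t\le\liminf_{m\to\infty}\sum_j\E\int_{(0,T]}a^j_{\pi_m(t)}dK^j_t\le\lim_{m\to\infty}P_m=0 .
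\]
Finally, replace each $K^j$ by its continuous part. This leaves $K$ unchanged, preserves admissibility and the Skorokhod conditions, and does not increase $\mathcal{E}_s$. By Lemma \ref{lower}, the resulting triple is a conservative solution.
\end{proof}

The main result follows by a fixed point argument, as in \cite{L2}.

\begin{theorem}\label{main}
Assume (H1)--(H3).

\noindent(i) For every pair of subfiltrations $\mathbb{G}^+,\mathbb{G}^-$, equation \eqref{two} has a unique solution
\[
(Y,Z,K^+,K^-)\in\mathcal{D}^2\times\mathcal{H}^2\times\mathcal{A}^1_{\mathbb{G}^+}\times\mathcal{A}^1_{\mathbb{G}^-}.
\]
For a constant $C$ depending only on $\lambda$ and $T$,
\begin{align*}
&\sup_t\E[|Y_t-I_t|^2]+\E\int_0^T|Z_t-\sigma_t|^2dt+\varepsilon\,\E[K^+_T+K^-_T]\\
&\qquad\le C\,\E\Big[|\xi-I_T|^2+\int_0^T|f(t,I_t,\sigma_t)+b_t|^2dt\Big].
\end{align*}

\noindent(ii) For arbitrary $n$, equation \eqref{gen} has a conservative solution whenever $\xi-I_T$ is strongly feasible at time $T$. This holds if $n_+n_-\le1$, if $\xi-I_T$ is bounded, or if $e_j(\xi-S^j_T)\ge0$ a.s. for every $j$. All conservative solutions have the same $(Y,Z,K)$.
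\end{theorem}

\begin{proof}
We begin with (ii). The sufficient conditions come from Lemma \ref{feas}(ii), and the last assertion from Proposition \ref{apriori}. For $(u,v)\in\mathcal{H}^2\times\mathcal{H}^2$, let $\Phi(u,v)=(Y,Z)$ be given by Proposition \ref{exist} with $g=f(\cdot,u,v)$. Apply \eqref{mono} to two such solutions. Multiply it by $\beta e^{\beta s}$, integrate over $s$, and add the inequality for $s=0$. This gives
\begin{align*}
\E\int_0^Te^{\beta t}(\beta|\hat Y_t|^2+|\hat Z_t|^2)dt&\le2\E\int_0^Te^{\beta t}\hat Y_t\hat g_tdt\\
&\le\E\int_0^Te^{\beta t}\Big(4\lambda^2|\hat Y_t|^2+\tfrac12|\hat u_t|^2+\tfrac12|\hat v_t|^2\Big)dt .
\end{align*}
For $\beta=4\lambda^2+1$, the map $\Phi$ is a contraction in the weighted norm. Its fixed point yields a conservative solution.

In (i), existence follows from (ii) and uniqueness from Theorem \ref{uniq}. The estimate follows from $\mathcal{E}_s=0$, (H1), Gronwall's lemma and $\Lambda_0\ge\varepsilon\E[K^+_T+K^-_T]$.
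\end{proof}

\begin{remark}
We do not know whether the growth bound in (H2) can be dropped, or whether $Y$ always belongs to $\mathcal{S}^2$. The next section proves $Y\in\mathcal{S}^2$ in two cases.
\end{remark}

\section{Properties of solutions with two subfiltrations}

This section concerns equation \eqref{two}. The first result covers two different delays, as well as a pathwise floor combined with a cap on the mean.

\begin{proposition}
Assume (H1)--(H3). If one of $\mathbb{G}^+,\mathbb{G}^-$ is contained in the other, then $Y,K\in\mathcal{S}^2$.
\end{proposition}

\begin{proof}
By symmetry, suppose $\mathbb{G}^-\subset\mathbb{G}^+$. We have $Y+K\in\mathcal{S}^2$ and $K_T\in L^2$. Put $H_t=\E[Y_t+K_t-L_t|\G^+_t]$. By Doob's inequality, $H^*=\sup_t|H_t|\in L^2$.

Since $K$ is $\mathbb{G}^+$-adapted, $K\le H$, with equality $dK^+$-a.e. Thus $K$ is nonincreasing on every interval on which $K<-H^*$. If $K_t<-H^*$, then $K$ is therefore nonincreasing on $[t,T]$, and $K_t\ge K_T$. Hence $\sup_t|K_t|\le H^*\vee|K_T|$.
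\end{proof}

With different subfiltrations, $K^+$ and $K^-$ can act simultaneously and almost cancel. They may then be much larger than their difference. The next theorem quantifies this.

\begin{theorem}\label{integ}
Assume (H1)--(H3) with $L=I-\varepsilon$ and $U=I+\varepsilon$. Then $Y\in\mathcal{S}^2$. Put $g_t=f(t,Y_t,Z_t)+b_t$. For $r\in[2,\infty]$ and $1/p=1/2+1/r$,
\[
\|K^\pm_T\|_p\le\frac p\varepsilon\Big(\|\xi-I_T\|_2+\int_0^T\|g_t\|_2dt\Big)\int_0^T\|g_t\|_rdt .
\]
In particular, $K^\pm\in\mathcal{A}^2_{\mathbb{G}^\pm}$ if $f$ and $b$ are bounded.
\end{theorem}

\begin{proof}
Take $I=0$. By uniqueness, the solution is the one constructed in Proposition \ref{exist} for the driver $g$. Consider one step of the scheme. Write $(k^+,k^-)$ for the components of $\bk_i$, and put
\[
y=\E[Y^m_{q_{i+1}}|\F_{q_i}],\qquad\theta=\E\Big[\int_{q_i}^{q_{i+1}}g_tdt\Big|\F_{q_i}\Big],\qquad\eta=Y^m_{q_i}=y+\theta+k .
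\]
Since $w^\pm=\varepsilon$, the tower property shows that $y$ is feasible at time $q_i$.

For a bounded nondecreasing $\phi$ with $\phi(0)=0$, put $D_\phi=\phi(k^+)-\phi(k^-)$. Lemma \ref{step} gives $a^\pm(\eta)\phi(k^\pm)=0$. Applying \eqref{pair} to $\eta$ and to $y$, we get
\begin{equation}\label{test}
\E[\eta D_\phi]=-\varepsilon\,\E[\phi(k^+)+\phi(k^-)]\le\E[yD_\phi].
\end{equation}
In particular, $\E[kD_\phi]\le\E[|\theta D_\phi|]$.

Take $\psi(x)=(x\wedge R)^p$ and $\chi(x)=\int_0^x\psi'(u)^2du$, and put $M=(k^+\vee k^-)\wedge R$. The Cauchy--Schwarz inequality gives $D_\psi^2\le kD_\chi$. We also have $|D_\chi|\le pM^{p-1}|D_\psi|$. Since $\frac1r+\frac{p-1}p+\frac12=1$, H\"older's inequality yields
\begin{equation}\label{holder}
\|D_\psi\|_2^2\le\E[|\theta D_\chi|]\le p\|\theta\|_r\|M\|_p^{p-1}\|D_\psi\|_2 .
\end{equation}
The equality in \eqref{test} with $\phi=\psi$ gives $\varepsilon\|M\|_p^p\le\|\eta\|_2\|D_\psi\|_2$. Combining this with \eqref{holder} and letting $R\to\infty$, we obtain
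\[
\|k^\pm\|_p\le\frac p\varepsilon\|\eta\|_2\|\theta\|_r .
\]
The case $p=1$, $r=2$ of \eqref{holder} also gives $\|k\|_2\le\|\theta\|_2$.

By Lemma \ref{step}, $\|\eta\|_2\le\|y+\theta\|_2$. By induction, $\|\eta\|_2\le\|\xi\|_2+\int_0^T\|g_t\|_2dt$. Summing over the steps, we find that $K^{m,\pm}_T$ satisfies the asserted bound, and that $\|\sup_t|K^m_t|\|_2\le\int_0^T\|g_t\|_2dt$. Both bounds pass to convex combinations and, by Fatou's lemma, to $\bar K^\pm$ and $\bar K^+-\bar K^-$. It remains to recall that $K^\pm_T\le\bar K^\pm_T$ and $Y=X-\bar K^++\bar K^-$.
\end{proof}

In the examples below, $T=2$ and all $\sigma$-fields are completed. The first example has the overlapping information structure of Rubinstein's electronic mail game \cite{Rubinstein}.

\begin{proposition}\label{sharp}
Let $r\in[2,\infty]$, $1/p=1/2+1/r$, $L=-1$ and $U=1$. There are two subfiltrations, a terminal value satisfying (H3), and a driver $f_t$ independent of $(y,z)$ with $\sup_t\|f_t\|_r<\infty$, such that neither $K^+_T$ nor $K^-_T$ belongs to $L^{p'}$ for any $p'>p$.
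\end{proposition}

\begin{proof}
Choose $\F_1$-measurable integers $N\ge1$ and $J$ with the following properties. We have $\E[N^2]<\infty$ and $\E[N^\alpha]=\infty$ for all $\alpha>2$. Given $N$, the variable $J$ is uniform on $\{1,\dots,2N\}$. Of the two numbers $J-1$ and $J$, let $V^+$ be the even one and $V^-$ the odd one. Let $\G^\pm_t$ be trivial for $t<1$ and equal to $\sigma(N,V^\pm)$ for $t\ge1$. Put
\[
\xi=(-1)^{J+1}(2N+1-2J),\qquad k^\pm=N^{2/r}\min(V^\pm,2N-V^\pm),\qquad f_t=(k^--k^+)\one_{\{t>1\}} .
\]
Then $|\xi|\le2N\in L^2$ and $|f_t|\le N^{2/r}\in L^r$.

Given $N$ and $V^\pm=v$ with $0<v<2N$, the variable $J$ is uniform on $\{v,v+1\}$. The conditional mean of $\xi$ is then $(-1)^{v+1}$. If $V^+\in\{0,2N\}$, then $\xi=2N-1$ and $k^+=0$. Hence $\E[\xi|\G^-_1]=1$, and $\E[\xi|\G^+_1]\ge-1$ with equality on $\{k^+>0\}$. It follows that the solution is
\[
Y_t=\E[\xi|\F_t],\qquad K^\pm_t=(t-1)^+k^\pm .
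\]
If $N/2+1\le J\le3N/2$, then $k^\pm\ge\frac12N^{1+2/r}=\frac12N^{2/p}$. For $N\ge2$, this event has conditional probability at least $1/4$. So $k^\pm\notin L^{p'}$ for $p'>p$.
\end{proof}

Next we show that the existence theorem of \cite{L2} does not extend to two subfiltrations under its own hypotheses, even if $\mathcal{A}^2$ is enlarged to $\mathcal{A}^1$.

\begin{proposition}\label{moko}
Let $d=2$ and $\mathbb{G}^+=\mathbb{F}$, and let $\mathbb{G}^-$ be generated by $B^1$. There are $f\in\mathcal{H}^2$ and $L,U\in\mathcal{S}^2$, with $L\le0\le U$ and $U-L=1$, such that \eqref{two} with $\xi=0$ has no solution in $\mathcal{D}^2\times\mathcal{H}^2\times\mathcal{A}^1_{\mathbb{G}^+}\times\mathcal{A}^1_{\mathbb{G}^-}$.
\end{proposition}

\begin{proof}
Let $N\ge2$ be an integer-valued function of $B^1_1$ with $\E[N]=\infty$. Let $W$ be a function of $B^2_1$ which is uniform on $(0,1)$, and let $A=\{W\le N^{-2}\}$. Put
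\[
f_t=4N\one_A\one_{\{t>1\}},\qquad U_t=\sin^2\big(2\pi N^2(t-1)^+\big),\qquad L_t=U_t-1 .
\]
Then $\E\int_0^2f_t^2dt=16$.

Suppose that a solution exists. Fix $\nu$ with $\P(N=\nu)>0$. For $t\in[1,2]$, put
\[
h(t)=\E[K^-_t|N=\nu],\qquad\alpha(t)=\E[Y_t|N=\nu,A],\qquad\beta(t)=\E[Y_t|N=\nu,A^c].
\]
Given $N=\nu$, the process $K^-$ is independent of $A$. Since $K^+$ is nondecreasing, the equation gives, for $1\le s\le t\le2$,
\[
\alpha(s)\ge4\nu(2-s)-h(2),\qquad h(t)-h(s)\ge\beta(t)-\beta(s).
\]

We claim that $h(2)\ge\nu$. If not, then $\alpha\ge\nu$ on $[1,3/2]$. For $0\le i<\nu^2$, put $s_i=1+i/(2\nu^2)$ and $u_i=s_i+1/(4\nu^2)$. On $\{N=\nu\}$ we have $U_{s_i}=0$ and $L_{u_i}=0$. The upper constraint gives $\nu^{-2}\alpha(s_i)+(1-\nu^{-2})\beta(s_i)\le0$, so $\beta(s_i)\le-1/\nu$. The lower constraint gives $\beta(u_i)\ge0$. Thus $h$ increases by at least $1/\nu$ on each of the $\nu^2$ disjoint intervals $[s_i,u_i]$. This contradicts $h(2)<\nu$.

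The claim gives $\E[K^-_2]\ge\E[N]=\infty$, which is impossible.
\end{proof}

\begin{remark}
For one subfiltration, $Y_0$ is the value of the Dynkin game with payoff
\[
\int_0^{\sigma\wedge\tau}f_tdt+\xi\one_{\{\sigma\wedge\tau=T\}}+L_\tau\one_{\{\tau<T,\,\tau\le\sigma\}}+U_\sigma\one_{\{\sigma<\tau\}},
\]
see \cite[Corollary 4.1]{L2}. One might expect \eqref{two} to describe the game in which the maximizer observes $\mathbb{G}^+$ and the minimizer observes $\mathbb{G}^-$, as studied in \cite{DMP}. It does not.

Take $\mathbb{G}^+=\mathbb{F}$, $\mathbb{G}^-$ trivial, $L=-1$, $U=1$ and $\xi=0$. Let $f_t=(3\one_A-6\one_{A^c})\one_{\{t>1\}}$, where $A\in\F_1$ and $\P(A)=1/2$. For $t\ge1$, the solution is $Y_t=3(2-t)$ on $A$ and $Y_t=\max(-6(2-t),-1)$ on $A^c$. For $t\le1$, it is $\E[Y_1|\F_t]$. Here $K^-=0$ and $Y_0=1$. However, the choice $\sigma=4/3$ makes the payoff at most $2$ on $A$ and at most $-1$ on $A^c$, for every $\tau$. The upper value is thus at most $1/2$, with or without randomization.
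\end{remark}

\section{Three or more subfiltrations}

Theorem \ref{main}(ii) provides solutions for any number of constraints. We now show that the condition $n_+n_-\le1$ in Theorem \ref{uniq} cannot be improved.

\begin{theorem}\label{three}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $n_+n_-\le1$.
\item[(b)] For all subfiltrations and all parameters satisfying (H1)--(H3), any two solutions to \eqref{gen} with $n_+$ lower and $n_-$ upper constraints have the same $Y$.
\end{itemize}
If $n_+n_-\ge2$, then (b) fails even for $f=0$, $S^j=-e_j$ and a bounded $\xi$: for suitable subfiltrations, there is a continuum of solutions with $Y\in\mathcal{S}^2$ and distinct values of $Y_0$.
\end{theorem}

\begin{proof}
Theorem \ref{uniq} shows that (a) implies (b). Suppose that $n_+n_-\ge2$. We may reverse all signs, and we may repeat a constraint and give the copy a zero reflecting process. It therefore suffices to treat $(e_1,e_2,e_3)=(1,1,-1)$.

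Partition $\Omega$ into $\F_1$-measurable events $O$ and $A_i,A^1_i,A^2_i$, $i\ge0$, with
\[
\P(A_i)=\P(A^1_i)=\P(A^2_i)=3^{-i-3},\qquad\P(O)=5/6 .
\]
The three subfiltrations are trivial for $t<1$ and constant for $t\ge1$. For $j=1,2$, the atoms of $\G^j_1$ are the sets $A_i\cup A^j_i$, $i\ge0$, and the complement $O^j$ of their union. The atoms of $\G^3_1$ are $O$, $C_0=A^1_0\cup A^2_0$, and $C_i=A_{i-1}\cup A^1_i\cup A^2_i$ for $i\ge1$.

Let $\xi$ equal $9$ on each $A_i$, $-11$ on each $A^1_i\cup A^2_i$, and $0$ on $O$. With $\rho=3/2$, put
\[
k^j=\sum_{i\ge0}(6\cdot2^i-5\rho^i)\one_{A_i\cup A^j_i}\quad(j=1,2),\qquad k^3=\sum_{i\ge0}6(2^i-\rho^i)\one_{C_i}.
\]
Each $k^j$ is nonnegative, integrable and $\G^j_1$-measurable. The variable $k=k^1+k^2-k^3$ equals $-\rho^i$ on $A_i$, $\rho^i$ on $A^1_i\cup A^2_i$, and $0$ on $O$. Hence $\E[k]=2/27$, and $k\in L^2$ because $\rho^2<3$. The conditional means of $\xi$ and $k$ on the atoms are as follows.
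\[
\begin{array}{c|cc|ccc}
 & A_i\cup A^j_i & O^j & C_i\ (i\ge1) & C_0 & O\\ \hline
\xi & -1 & -11/16 & 1 & -11 & 0\\
k & 0 & 1/12 & 0 & 1 & 0
\end{array}
\]
For every $\vartheta\in[0,12]$, we therefore have
\[
\E[\xi+\vartheta k|\G^j_1]\ge-1\quad(j=1,2),\qquad\E[\xi+\vartheta k|\G^3_1]\le1,
\]
and the $j$-th inequality is an equality on $\{k^j>0\}$. In particular, (H3) holds and $\E[\xi+\vartheta k]\in[-1,1]$.

Consequently, for each $\vartheta\in[0,12]$, the processes
\[
K^j_t=\vartheta(t-1)^+k^j,\qquad Y_t=\E\big[\xi+\vartheta\big(2-(t\vee1)\big)k\,\big|\,\F_t\big]
\]
solve \eqref{gen}. Here $Z$ is given by martingale representation on $[0,1]$ and vanishes on $(1,2]$. We have $Y\in\mathcal{S}^2$ and $Y_0=\E[\xi]+2\vartheta/27$.
\end{proof}

\begin{remark}
(i) In this example, $\E[k^2]>0$ although $\E[k|\G^j_1]\,k^j=0$ for every $j$. By \eqref{trunc}, this cannot happen for a difference of two terms.

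\noindent(ii) Requiring $K^j_T\in L^p$ for some $p>1$ does not make the problem well posed, because existence is then lost. To see this, repeat the constraints of Proposition \ref{sharp} with $r=2$. Adding the reflecting processes of equal sign turns any solution into the unique solution of \eqref{two}, for which $K^\pm_T\notin L^p$. Thus, for $n_+,n_-\ge1$ and $p\ge1$, a solution with $K^j\in\mathcal{A}^p_{\mathbb{G}^j}$ exists and is unique for all subfiltrations and all parameters satisfying (H1)--(H3) exactly when $n_+=n_-=1$ and $p=1$.
\end{remark}

\end{document}
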